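# A short proof of the risk bound for ill-posed inverse problems with an unknown operator and a concave link function

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main risk bound of Johannes, Van Bellegem, and Vanhems (2009, Theorem 4.1) for the inverse problem $r=T\varphi$ with estimated $r$ and $T$. The bound assumes a prior regularity of $\varphi$ in a Hilbert scale, a link condition with a concave link function, and standard conditions on the regularization scheme. The proof bounds the squared link function by a single affine function. It then needs only the functional calculus and the triangle and Cauchy–Schwarz inequalities. It gives explicit constants and replaces the fourth moment of the operator error by its second moment.

*Keywords:* Inverse problem, Estimated operator, Hilbert scale, Link condition, Regularization

*JEL classifications:* Primary C14; secondary C30

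## 1 Introduction

Many structural functions $\varphi$ in econometrics are characterized by a linear equation

$$r=T\varphi, \tag{1.1}$$

in which both the function $r$ and the operator $T$ have to be estimated. In blind deconvolution, $T$ is the convolution with an unknown error density. In instrumental regression, it is the conditional expectation given the instruments. In either case one regularizes the inverse of an estimator $\widehat T$, whereas the regularity of $\varphi$ is described in terms of the true $T$. A risk bound has to connect these two operators, whose eigenfunctions may be unrelated.

Johannes, Van Bellegem, and Vanhems (2009), hereafter JVV, make this connection in their Theorem 4.1. Let $\varphi_s$ be the derivative of order $s$ of $\varphi$ in a Hilbert scale, and let $\widehat\varphi_s$ be its estimator with regularization parameter $\alpha>0$. Under the assumptions recalled in Sections 2 and 3.1, and for a concave link function $\kappa$, their theorem states that

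$$\mathbb E\|\widehat\varphi_s-\varphi_s\|^2\le C\Big\{\alpha^{-1}\,\mathbb E\|\widehat r-\widehat T\varphi\|^2+\kappa\Big(\alpha+\sqrt{\mathbb E\|\widehat T-T\|^4}\Big)\Big\}. \tag{1.2}$$

The argument in their appendix treats a variant, in which $\kappa^2$ is concave near zero and the last term is squared.

The objective of the present paper is to prove both versions by one elementary argument. It rests on the fact that a nonnegative, nondecreasing, concave function $\psi$ on $[0,\infty)$ satisfies

$$\psi(t)\le\psi(b)\,(1+t/b)\qquad\text{for all } t\ge0,\ b>0. \tag{1.3}$$

We apply this to a concave majorant $\psi$ of $\kappa^2$, at the nonrandom point $b=\alpha+\mathbb E\|\widehat T-T\|^2$. No nonlinear function of the true operator then remains, so the triangle inequality is enough to pass from $T$ to $\widehat T$. The resulting bound on the squared bias is affine in $\|\widehat T-T\|^2$, and its expectation is immediate.

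The argument also yields slightly more than (1.2). It involves only the second moment of $\|\widehat T-T\|$, one half of the link condition, and three of the four conditions that JVV impose on the regularization scheme. Their bounds for thresholding estimators and for nonconcave links (their Theorems 3.2 and 4.2) are separate results, which are neither used nor revisited here.

Section 2 states the structural assumptions and relates the argument to earlier work. Section 3 defines the estimator, states the bound and applies it to two classes of operators. The complete proof of the bound is in the Appendix.

## 2 Structural assumptions

### 2.1 Hilbert scale and a priori regularity

Let $H$ and $G$ be Hilbert spaces and let $T:H\to G$ be a bounded linear operator. The Hilbert scale is generated by a self-adjoint, possibly unbounded operator $B$ on $H$ which is strictly positive, that is, $B\ge\gamma I$ for some $\gamma>0$. For $q\in\mathbb R$ and $u\in H_q:=\mathcal D(B^{q/2})$, write $\|u\|_q:=\|B^{q/2}u\|$.

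**Assumption 2.1.** *For some $p>0$, we have $\varphi\in H_p$.*

Fix $0\le s<p$ and set

$$\varphi_s:=B^{s/2}\varphi,\qquad T_s:=TB^{-s/2},$$

so that $r=T_s\varphi_s$. The target is $\varphi$ itself when $s=0$. In the scale of Sobolev spaces, the risk for $\varphi_s$ controls the risk for the $s$-th derivative of $\varphi$.

### 2.2 Link condition

The second assumption compares the smoothing effect of $T$ with the Hilbert scale.

**Assumption 2.2.** *There are a constant $d\ge1$ and a continuous, strictly increasing function $\kappa:[0,\infty)\to[0,\infty)$ with $\kappa(0)=0$ such that*

$$\|u\|_{s-p}\le d\,\|\kappa(T_s^*T_s)u\|\qquad\text{for all }u\in H. \tag{2.1}$$

Assumption 2.3 of JVV consists of (2.1) together with the reverse inequality

$$\|\kappa(T_s^*T_s)u\|\le d\,\|u\|_{s-p}\qquad\text{for all }u\in H. \tag{2.2}$$

We use (2.2) only to observe that the constants can be chosen independently of $T$.

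### 2.3 Connection with the literature

The only earlier proof of (1.2) that we know of is the original one, which adapts a technique of Nair, Pereverzev, and Tautenhahn (2005). Its core is Lemma A.3 of JVV, which derives three coupled inequalities for the mean square of the bias in three different norms. One of them is Jensen's inequality for the inverse $\Phi$ of $\kappa^2$, taken jointly over the sample space and the spectrum. The system is then solved through the monotonicity of $\Phi(t^2)/t^2$. We keep from JVV the decomposition of the error and the idea of writing $T_s$ as its estimator plus a remainder. The coupled system and its resolution are no longer needed.

Inequality (1.3) is classical in interpolation theory, see Bergh and Löfström (1976). In regularization theory, the same comparison underlies the notion of a qualification covering an index function, due to Mathé and Pereverzev (2003a). Its closest use with an estimated operator is in Gupta and Sivananthan (2025), who study least squares regression. Their Lemma 3.6 with exponent $1/2$ is essentially (1.3). They allow higher smoothness than we do. They pass to the empirical operator through resolvent identities and the Cordes inequality, on an event of high probability and under a lower bound on the regularization parameter. In contrast, (1.2) is a bound in expectation for every $\alpha>0$.

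Two other ideas are close to the one used here. For an orthogonal projection $P$ and concave $\kappa^2$, Mathé and Pereverzev (2003b) control $\|(I-P)\kappa(T^*T)\|$ in terms of $\|T(I-P)\|$. In our proof, the residual operator of the scheme plays the part of $I-P$. Moreover, expressing smoothness by a bound on $\langle\varphi_s,u\rangle$ in terms of $\|u\|$ and $\|T_su\|$ is the principle of variational source conditions, see Hohage and Weidling (2017). Hohage and Werner (2022) analyse variational regularization with a noisy operator.

The ingredients are therefore familiar, and the contribution is their combination into a direct proof of (1.2). Table 1 summarizes the simplification.

| Step | Proof of JVV | Present proof |
|---|---|---|
| Prior on $\varphi$ | Source representation of $\varphi_s$ | Cauchy–Schwarz inequality in $H$ |
| Concavity | Jensen's inequality for $\Phi$ over sample space and spectrum | Scalar inequality (1.3) |
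| Operator error | Separated from the random bias at the cost of a fourth moment | Enters affinely through its square |
| Conclusion | Three coupled inequalities, solved with an auxiliary function | Linearity of the expectation |

Table 1: The steps of the two proofs.

## 3 General risk bound

### 3.1 Regularized estimator

Let $\widehat r$ be a random element of $G$ and let $\widehat T:H\to G$ be a random bounded linear operator. Their joint distribution is arbitrary. With $\widehat T_s:=\widehat TB^{-s/2}$, the estimator is

$$\widehat\varphi_s:=g_\alpha(\widehat T_s^*\widehat T_s)\,\widehat T_s^*\,\widehat r, \tag{3.1}$$

where $g_\alpha$ is a real, piecewise continuous function whose value at zero plays no role. As usual, the norms whose expectations appear in the statements are taken to be measurable.

**Assumption 3.1.** *There are constants $c_1,c_2>0$ such that, for all $\alpha>0$ and $t>0$,*

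$$t^{1/2}|g_\alpha(t)|\le c_1/\sqrt\alpha,\qquad |1-tg_\alpha(t)|\le1,\qquad t\,|1-tg_\alpha(t)|\le c_2\,\alpha .$$

These conditions hold for Tikhonov regularization, its iterated version and the spectral cut-off. Assumption 4.1 of JVV also requires $|tg_\alpha(t)|\le1$.

### 3.2 Main results

We state the bound for an arbitrary concave majorant of $\kappa^2$, so that one proof covers both versions of the theorem of JVV. If a moment is infinite, the value of a nondecreasing function at $\infty$ is understood as its supremum.

**Theorem 3.1.** *Suppose that Assumptions 2.1, 2.2 and 3.1 hold. Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and concave, with $\kappa^2\le\psi$ on $[0,\|T_s\|^2]$. Then, for every $\alpha>0$,*

$$\mathbb E\|\widehat\varphi_s-\varphi_s\|^2\le\frac{2c_1^2}{\alpha}\,\mathbb E\|\widehat r-\widehat T\varphi\|^2+2d^2(1+c_2+\gamma^{-s})\,\|\varphi\|_p^2\;\psi\big(\alpha+\mathbb E\|\widehat T-T\|^2\big). \tag{3.2}$$

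If $\kappa$ is concave, we may take $\psi=\kappa(\|T_s\|^2)\,\kappa$. Since $\mathbb E\|\widehat T-T\|^2\le(\mathbb E\|\widehat T-T\|^4)^{1/2}$, this gives (1.2), which is Theorem 4.1 of JVV. If $\kappa^2$ is concave, the choice $\psi=\kappa^2$ gives the squared version of their appendix. In both cases concavity is needed only near zero.

**Corollary 3.2.** *Suppose that Assumptions 2.1, 2.2 and 3.1 hold. Let $\nu\in\{1,2\}$ and suppose that $\kappa^\nu$ is concave on $[0,t_0]$ for some $t_0>0$. Then, for every $\alpha>0$,*

$$\mathbb E\|\widehat\varphi_s-\varphi_s\|^2\le C\Big\{\alpha^{-1}\,\mathbb E\|\widehat r-\widehat T\varphi\|^2+\|\varphi\|_p^2\;\kappa\big(\alpha+\mathbb E\|\widehat T-T\|^2\big)^\nu\Big\}, \tag{3.3}$$

*where $C$ does not depend on $\alpha$, $\varphi$, $\widehat r$ or $\widehat T$. If (2.2) also holds, $C$ can be chosen to depend only on $c_1,c_2,d,\gamma,p,s,\kappa$ and $t_0$.*

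The following example shows that the two versions must be distinguished: concavity of $\kappa$ alone does not give (3.3) with $\nu=2$.

**Example 3.1.** Let $H=G=\ell^2$ with canonical basis $(e_k)_{k\ge1}$, and let $Be_k=k^2e_k$, $Te_k=e_k/k$, $s=0$, $p=2$ and $\varphi=e_1$. Then (2.1) and (2.2) hold with $\kappa(t)=t$ and $d=1$. For $j\ge2$, set

$$u:=\frac{e_1+je_j}{\sqrt{1+j^2}},\qquad \widehat T:=T-\langle\cdot,u\rangle\,Tu,\qquad \widehat r:=\widehat T\varphi .$$

The squared operator error is $\delta^2:=\|Tu\|^2=2/(1+j^2)$. Since $\widehat Tu=0$, the estimator (3.1) is orthogonal to the unit vector $u$, whatever the scheme. Hence

$$\|\widehat\varphi_0-\varphi\|^2\ge|\langle\varphi,u\rangle|^2=\delta^2/2 .$$

For $\alpha=\delta^2$, the right hand side of (3.3) equals $C(2\delta^2)^\nu$. As $j\to\infty$, the bound with $\nu=1$ is attained up to a constant, and the bound with $\nu=2$ fails. $\square$

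### 3.3 Application: finitely and infinitely smoothing operators

For the two usual families of link functions, Corollary 3.2 gives rates of the familiar form under second moment conditions.

**Proposition 3.3.** *Suppose that Assumptions 2.1, 2.2 and 3.1 hold, and let $a>0$. Consider a sequence of estimators with $\mathbb E\|\widehat r-\widehat T\varphi\|^2\le\eta$ and $\mathbb E\|\widehat T-T\|^2\le\tau$, where $\eta,\tau>0$ tend to zero.*

*(i) If $\kappa(t)=t^{(p-s)/(2(a+s))}$ with $p-s\le a+s$, then $\alpha=\eta^{(a+s)/(a+p)}$ gives*

$$\mathbb E\|\widehat\varphi_s-\varphi_s\|^2=O\big(\eta^{(p-s)/(a+p)}+\tau^{(p-s)/(a+s)}\big).$$

*(ii) If $\kappa(t)=|\log t|^{-(p-s)/(2a)}$ near zero, then $\alpha=\sqrt\eta$ gives*

$$\mathbb E\|\widehat\varphi_s-\varphi_s\|^2=O\big(|\log\eta|^{-(p-s)/a}+|\log\tau|^{-(p-s)/a}\big).$$

*Proof.* The function $t^q$ is concave for $0<q\le1$, and $|\log t|^{-q}$ is concave on $(0,e^{-q-1}]$ for every $q>0$. In both cases $\kappa^2$ is therefore concave, and hence subadditive, near zero. Corollary 3.2 with $\nu=2$ shows that the risk is $O(\eta/\alpha+\kappa(\alpha)^2+\kappa(\tau)^2)$. Substituting $\alpha$ gives the result. $\square$

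## A Technical appendix

### A.1 Proof of Theorem 3.1

Let $S:=\widehat T_s^*\widehat T_s$ and let $R:=I-Sg_\alpha(S)$, which is self-adjoint. Since $\widehat T_s\varphi_s=\widehat T\varphi$, we have

$$\widehat\varphi_s-\varphi_s=g_\alpha(S)\widehat T_s^*(\widehat r-\widehat T\varphi)-R\varphi_s. \tag{A.1}$$

By the functional calculus, Assumption 3.1 gives

$$\|g_\alpha(S)\widehat T_s^*\|^2=\|Sg_\alpha(S)^2\|\le c_1^2/\alpha,\qquad\|R\|\le1,\qquad\|\widehat T_sR\|^2=\|SR^2\|\le c_2\alpha. \tag{A.2}$$

As $T_sR=\widehat T_sR+(T-\widehat T)B^{-s/2}R$, it follows that

$$\|T_sR\|^2\le\big(\sqrt{c_2\alpha}+\gamma^{-s/2}\|\widehat T-T\|\big)^2\le(c_2+\gamma^{-s})\big(\alpha+\|\widehat T-T\|^2\big). \tag{A.3}$$

Set $b:=\alpha+\mathbb E\|\widehat T-T\|^2$. For $t\le b$ we have $\psi(t)\le\psi(b)$ by monotonicity. For $t\ge b$ we have $\psi(t)\le\psi(b)\,t/b$ by concavity and $\psi(0)\ge0$. Thus $\kappa(t)^2\le\psi(b)(1+t/b)$ on the spectrum of $T_s^*T_s$. (If $b=\infty$, omit every term divided by $b$, here and below.) For every $u\in H$, the Cauchy–Schwarz inequality and (2.1) now give

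$$\begin{aligned}|\langle\varphi_s,u\rangle|^2=|\langle B^{p/2}\varphi,B^{(s-p)/2}u\rangle|^2&\le d^2\|\varphi\|_p^2\,\|\kappa(T_s^*T_s)u\|^2\\&\le d^2\|\varphi\|_p^2\,\psi(b)\big(\|u\|^2+\|T_su\|^2/b\big).\end{aligned}$$

Put $u=Rv$ and take the supremum over $\|v\|\le1$. Since $\langle\varphi_s,Rv\rangle=\langle R\varphi_s,v\rangle$ and $\|R\|\le1$, inequality (A.3) yields, for every realization of $\widehat T$,

$$\|R\varphi_s\|^2\le d^2\|\varphi\|_p^2\,\psi(b)\Big\{1+(c_2+\gamma^{-s})\,\frac{\alpha+\|\widehat T-T\|^2}{b}\Big\}. \tag{A.4}$$

The fraction in (A.4) has expectation one. Apply $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$ to (A.1), bound the two terms by (A.2) and (A.4), and take expectations. This gives (3.2). $\square$

### A.2 Proof of Corollary 3.2

Define

$$\psi(t):=L\,\kappa(\min(t,t_0))^\nu,\qquad L:=\kappa\big(\max(t_0,\|T_s\|^2)\big)^2\big/\kappa(t_0)^\nu .$$

This function is nondecreasing and concave, and $\psi\le L\kappa^\nu$. For $t\le t_0$ we have $\kappa(t)^2\le\kappa(t_0)^{2-\nu}\kappa(t)^\nu\le\psi(t)$. For $t_0<t\le\|T_s\|^2$ we have $\kappa(t)^2\le\kappa(\|T_s\|^2)^2=\psi(t)$. Theorem 3.1 therefore applies and gives (3.3).

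Under (2.2), we also have $\kappa(\|T_s\|^2)=\|\kappa(T_s^*T_s)\|\le d\,\gamma^{(s-p)/2}$, which bounds $L$ independently of $T$. $\square$

## References

Bergh, J., and J. Löfström (1976): *Interpolation Spaces: An Introduction.* Springer, Berlin.

Gupta, N., and S. Sivananthan (2025): "Revisiting general source condition in learning over a Hilbert space," arXiv:2503.20495.

Hohage, T., and F. Weidling (2017): "Characterizations of variational source conditions, converse results, and maxisets of spectral regularization methods," *SIAM Journal on Numerical Analysis*, 55, 598–620.

Hohage, T., and F. Werner (2022): "Error estimates for variational regularization of inverse problems with general noise models for data and operator," *Electronic Transactions on Numerical Analysis*, 57, 127–152.

Johannes, J., S. Van Bellegem, and A. Vanhems (2009): "Convergence rates for ill-posed inverse problems with an unknown operator," TSE Working Paper 09-030. Published in *Econometric Theory* (2011), doi:10.1017/S0266466610000393. Statements and numbering are quoted from the working paper.

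Mathé, P., and S. V. Pereverzev (2003a): "Geometry of linear ill-posed problems in variable Hilbert scales," *Inverse Problems*, 19, 789–803.

——— (2003b): "Discretization strategy for linear ill-posed problems in variable Hilbert scales," *Inverse Problems*, 19, 1263–1277.

Nair, M. T., S. V. Pereverzev, and U. Tautenhahn (2005): "Regularization in Hilbert scales under general smoothing conditions," *Inverse Problems*, 21, 1851–1869.
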